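# Routing Structure and the Collapse of Self-regulating Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Price-based rate control can oscillate when some users have sigmoidal utility functions. Lee, Mazumdar, and Shroff stabilize it by letting a user "self-regulate," that is, leave once its net utility has fallen to zero. Each departure moves the prices and may provoke another. We ask how much utility this chain reaction can destroy on a given network with many users. We assume that prices settle between departures, that rates and willingness to pay are bounded, and that no two sigmoidal users on a route have the same willingness to pay. We study the fraction of the optimal utility that is retained in the worst case over capacities, utilities, and orders of departure. This fraction is zero if and only if the routing matrix admits a minimal exchange of bandwidth with at least two routes on each side. Three links suffice for this. The fraction is one if and only if the sets of routes through any two links are nested or disjoint. If every link is also a route by itself, the fraction is exactly $1/H$ when any two routes are nested or disjoint, where $H$ is the length of the longest route, and it is zero otherwise.

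## I. Introduction

When all utility functions are concave, link prices steer selfish users to the rates that maximize total utility [1], [2]. Real-time services are better described by sigmoidal utility functions [3]. The demand of such a user jumps to zero at a critical price, and the rates may then oscillate even though the prices converge.

Lee, Mazumdar, and Shroff proposed a remedy for a single link in [4] and for networks in [5]. A user whose route price has settled at its critical value gains nothing by transmitting, so it leaves. The prices readjust, and this is repeated until no such user remains. They show that the outcome is asymptotically optimal, provided that the users who leave account for a vanishing share of the utility [5, Proposition 4]. They also observe that identical users may all leave at once. To prevent this, they suggest perturbing the utility functions or staggering the departures [5, Section III-E].

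However, users can also drive one another out in sequence. Consider two links with capacities 100.25 and 100.75 Mbps, and users that each demand 1 Mbps or nothing. Each link has 100 local users, willing to pay about 1. Another 400 users need both links and are willing to pay about 1.1. The optimal utility is about 200.

It pays for the long traffic to displace local traffic on one link, but not on both. Hence the prices settle near $(1,0.1)$, with an average of 0.75 Mbps of long traffic. A local user of the first link and a long user are at their critical prices, and they leave. The long traffic grows to 1.25 Mbps, the prices move to about $(0.1,1)$, and a local user of the second link leaves with another long user. This continues until every local user is gone. The final utility is about 110, although at most two users left at any one time.

In this paper, we show that the routing matrix decides how far such a process can go. On some networks, one population can replace another again and again, until an arbitrarily small fraction of the optimal utility is left. On all other networks, a constant fraction always survives. We characterize the two classes, and we find the exact worst-case fraction for every network in which each link is also a one-link route. Throughout, prices are assumed to settle between departures.

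The closest earlier results are those of [4], [5]. Later work gave conditions under which the price algorithm reaches the optimum with no departures [6], and heuristics for resolving oscillations [7]. The duality gap is bounded independently of the number of users [8], [9], and algorithms with an explicit primal recovery step attain such bounds [10]. Thus, the losses found here come from the repeated readjustment of prices and not from the duality gap. In integer programming, repeatedly fixing a fractional variable and re-solving is known as diving (see, e.g., [11]). We know of no earlier classification of constraint matrices by the loss of such a process.

Section II sets up the model, and Section III states the results. Section IV applies them to common topologies, and Section V concludes. The proofs are in the Appendix.

## II. System Description and Basic Problem

A *network* has $L$ links and $n$ routes, each route being a nonempty set of links. Its routing matrix $A$ has $A_{lr}=1$ if route $r$ uses link $l$, and $A_{lr}=0$ otherwise. A *system* on this network consists of capacities $C_l>0$ and $N$ users. User $i$ has a route $r(i)$, a maximum rate $M_i$, and a utility function $U_i$ on $[0,M_i]$. Its maximum willingness to pay is $\lambda_i^{max}=\sup_{x>0}U_i(x)/x$. A route may have no users.

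**Assumptions on the users:**

(U1) $U_i$ is strictly increasing and twice continuously differentiable, with $U_i(0)=0$. It is either strictly concave or *sigmoidal*, i.e., strictly convex up to an interior inflection point and strictly concave after it.

(U2) $M_i\le 1$ and $\lambda_i^{max}\le 1$.

(U3) Sigmoidal users on the same route have different values of $\lambda_i^{max}$.

These are the utility functions of [5], with a uniform bound. Assumption (U3) is what the random perturbation proposed there achieves. We write $\mathrm{OPT}$ for the maximum of $\sum_iU_i(x_i)$ subject to the capacity constraints.

As in the analysis of [5, Section III-D], we let the price iteration converge before users leave.

*Definition 1:* A *run* consists of rounds $t=0,1,\dots,T$. In round $t$, the link prices $\lambda^t\ge0$ minimize the dual function

$$Q_t(\lambda)=\sum_l\lambda_lC_l+\sum_{i\text{ remaining}}\ \max_{0\le x\le M_i}\{U_i(x)-(A^{\top}\lambda)_{r(i)}\,x\}.$$

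The route prices are $p^t=A^{\top}\lambda^t$. A remaining sigmoidal user is *marginal* if $\lambda_i^{max}=p^t_{r(i)}$. If there are marginal users, a nonempty set of them leaves permanently. Otherwise, the run ends.

A user whose route is too expensive stays silent but does not leave. When the run ends, the rates are optimal for the remaining users [5, Proposition 1]. We denote their total utility by $W$.

*Definition 2:* The *efficiency* $e(A)$ is the supremum of the numbers $e$ such that

$$W\ge e\cdot\mathrm{OPT}-o(N)$$

uniformly over all systems on $A$ with $N$ users and all their runs.

Our problem is to determine $e(A)$ from $A$.

## III. Efficiency of Self-regulation

### A. Exchanges

Let $w\in\mathbb R^n$ be a change in the route rates, so that $Aw$ is the change in the link loads. We write $\chi_r$ for a unit vector.

*Definition 3:* A nonzero vector $w$ is an *exchange* if the support of $(w,Aw)$ is minimal under inclusion among all nonzero vectors of this form. An exchange $w$ is *two-sided* if it has at least two positive and at least two negative entries. It is a *merge* if it has exactly one positive entry and at least two negative entries. A network with no two-sided exchange is *one-sided*.

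If a submatrix of $A$ has a one-dimensional kernel, a vector spanning that kernel is an exchange. Conversely, an exchange with support $V$ spans the kernel of $A_{J,V}$ for some set $J$ of $|V|-1$ links, which we call *basis links*. In particular, an exchange with two or more nonzero entries has entries of both signs.

Exchanges are the elementary vectors of Rockafellar [12], and we use two of their properties.

(E1) There are finitely many exchanges up to scaling. Hence, the ratios between the nonzero entries of $(w,Aw)$ are bounded in terms of $A$.

(E2) Every $\Delta\in\mathbb R^n$ is a sum of at most $n$ exchanges $w$ such that each nonzero entry of $(w,Aw)$ has the same sign as the corresponding entry of $(\Delta,A\Delta)$.

Comparing optimal solutions through such decompositions is a classical technique [13], [14]. Classifying markets by the directions in which demand can change is the idea behind the demand types of [15].

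*Definition 4:* A *star* of size $k$ consists of links $l_1,\dots,l_k$ that lie on a common route, and routes $r_1,\dots,r_k$ such that $r_i$ uses $l_i$ and none of the other $k-1$ links. The largest size of a star is $k(A)\ge1$.

### B. Cascades of Departures

The example in Section I is a star of size two. It generalizes as follows.

*Proposition 1:* For every network, $e(A)\le 1/k(A)$.

*Proof:* Given in Appendix A. ■

In a star, the routes $r_1,\dots,r_k$ take turns bearing nearly the whole price of the common route, and so they lose their users one by one. This mechanism needs at least two routes on the losing side. In a two-sided exchange, it can act in both directions.

*Proposition 2:* If $A$ has a two-sided exchange, then $e(A)=0$. More precisely, for every $\epsilon>0$, there are arbitrarily large systems on $A$, with $\mathrm{OPT}$ proportional to $N$, that have a run with $W\le\epsilon\,\mathrm{OPT}$.

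*Proof:* Given in Appendix B. ■

Both propositions remain true if we require all marginal users to leave in every round, so that no order of departure is chosen. They also remain true if we allow only one departure per round, in a suitable order. The constructions tolerate any small perturbation of the $\lambda_i^{max}$ that satisfies (U3), and the permitted size of the perturbation does not depend on $N$.

### C. Runs on One-sided Networks

Replace each $U_i$ by its concave envelope. The envelope of a sigmoidal function is linear with slope $\lambda_i^{max}$ on an initial interval, and equals $U_i$ after it. This replacement does not change $Q_t$.

Let $W_t=\min Q_t$ be the optimal value of the resulting concave problem in round $t$, and let $y^t_r$ be the total rate on route $r$ in an optimal solution. Then $W_t$ is non-increasing, $W_0\ge\mathrm{OPT}$, and $W_T=W$.

Arrange the slopes of the envelopes of the remaining users on route $r$ in non-increasing order. This gives a right-continuous function $f_r^t(\xi)$, the *value* of the traffic at position $\xi\ge 0$. We set it to zero beyond the sum of the maximum rates. Then

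$$W_t=\sum_r\int_0^{y_r^t}f_r^t(\xi)\,d\xi .$$

**Properties of $f_r^t$:**

(F1) $f_r^t(\xi)\in[0,1]$ is non-increasing in $\xi$ and in $t$, and is positive for $\xi<y_r^t$. It takes no positive value on an interval longer than one, and $f_r^{t+1}(\xi)\ge f_r^t(\xi+1)$.

(F2) $f_r^t(\xi)\ge p_r^t$ for $\xi<y_r^t$, strictly so for $\xi<y_r^t-1$, and $f_r^t(\xi)\le p_r^t$ for $\xi\ge y_r^t$. A link that is not full has price zero.

(F3) If $f_r^t(\xi)>p_r^t$, then $f_r^{t+1}(\xi)=f_r^t(\xi)$.

(F4) If $s<t$ and $y_r^t>y_r^s+1$, then $p_r^t<p_r^s$.

Property (F1) follows from (U1)–(U3), since at most one user per route leaves in a round. Property (F2) is complementary slackness combined with (F1). Property (F3) holds because a marginal user has no slope above $p_r^t$. For (F4), take $\xi\in(y_r^s+1,y_r^t)$ and note that $p_r^t\le f_r^t(\xi)\le f_r^s(\xi)<f_r^s(y_r^s)\le p_r^s$.

The next proposition says that, up to $o(N)$, a run on a one-sided network acts only by merging traffic into traffic of at least the same value per unit rate.

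Call a family of Borel functions $g_r:[0,1]\to[-1,1]$ *monotone* if $\sum_rw_rg_r(v_r)\ge0$ whenever $w$ is a merge, $q$ is its positive coordinate, and the numbers $v_r\in(0,1]$, $r\in\operatorname{supp}w$, satisfy

$$v_r\le v_q\ \text{ for all } r,\qquad \sum_rw_rv_r\le0. \tag{1}$$

*Proposition 3:* Let $A$ be one-sided. There is a sequence $\delta_N\to0$, depending only on $A$, such that for every run and every monotone family, the quantity

$$G_t=\sum_r\int_0^{y_r^t}g_r(f_r^t(\xi))\,d\xi$$

satisfies $G_t\ge G_s-\delta_NN$ for all $s\le t$.

*Proof:* Given in Appendix C. ■

Traffic may be merged many times, and the capacities may have very different scales. Nevertheless, the losses cannot compound without limit.

*Proposition 4:* If $A$ is one-sided, then $e(A)>0$.

*Proof:* Given in Appendix D. ■

Call link $l$ *stable* if $(Aw)_l\ge0$ for every merge $w$.

*Proposition 5:* If $A$ is one-sided and every route uses a stable link, then $e(A)=1/k(A)$.

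*Proof:* Given in Appendix E. ■

### D. Classification of Networks

Propositions 2 and 4 together give our main result.

*Corollary 1:* $e(A)=0$ if and only if $A$ has a two-sided exchange.

The next two corollaries are proved in Appendix F.

*Corollary 2:* $e(A)=1$ if and only if the sets of routes through any two links are nested or disjoint. Otherwise, $e(A)\le1/2$.

Under this condition, routes behave as substitutes, in the spirit of [16]. For the last corollary, we use the *local traffic* condition of [17], which requires each link to be a route by itself.

*Corollary 3:* If any two routes are nested or disjoint as sets of links, then $e(A)=1/k(A)$. If the local traffic condition holds and the longest route has $H$ links, then

$$e(A)=\begin{cases}1/H,&\text{if any two routes are nested or disjoint},\\ 0,&\text{otherwise.}\end{cases}$$

## IV. Examples

### A. Some Common Topologies

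Table I applies the results of Section III.

TABLE I. EFFICIENCY OF SELF-REGULATION

| Network | Routes | $e(A)$ |
|---|---|---|
| Access tree | paths to the root | $1$ |
| Two links | $\{1\},\{2\},\{1,2\}$ | $1/2$ |
| $H$ links in a line | $\{1\},\dots,\{H\},\{1,\dots,H\}$ | $1/H$ |
| Three links in a line | $\{1\},\{1,2\},\{2,3\},\{3\}$ | $0$ |
| $2\times2$ switch | $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$ | $0$ |
| Ring of three links | $\{1,2\},\{2,3\},\{1,3\}$ | in $(0,1/2]$ |

In the fourth network, the routes $\{1,2\}$ and $\{3\}$ together occupy the same links as $\{1\}$ and $\{2,3\}$. In the run of Appendix B, the users on the first pair of routes are replaced by slightly less valuable users on the second pair. These are replaced by still less valuable users on the first pair, and so on. All three links remain full during this process.

### B. Discussion

Short routes and few links give no protection. The switch collapses although its routes have two links, whereas an access tree of any depth is asymptotically optimal. Preventing synchronized departures is not enough either, since the cascade can proceed one user at a time.

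These are worst-case statements. Our constructions use only sigmoidal users with all-or-nothing demand, and we make no claim about typical traffic. We also do not model users that leave while the prices are still converging.

## V. Conclusion

We have studied how routing affects the self-regulation rule of [5] when prices settle between departures. With many users, the rule can lose almost all of the utility precisely when the network has a two-sided exchange. We have also identified the networks on which it is always asymptotically optimal, and determined its efficiency under the local traffic condition. For one-sided networks in which some route has no stable link, such as the ring in Table I, we have proved only that $0<e(A)\le1/k(A)$, and our lower bound is very small. We leave open whether $e(A)=1/k(A)$ for every one-sided network.

## Appendix

### A. Proof of Proposition 1

Let $z$ be an exchange with support $V$, $|V|\ge2$, and basis links $J$, scaled so that $\max|z_r|=1$. Let $P^+$ and $P^-$ be the sets of its positive and negative coordinates. For $l\in J$, put

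$$\sigma_l=\sum_{r\in P^+}A_{lr}|z_r|=\sum_{r\in P^-}A_{lr}|z_r|>0 .$$

Put $S_j=P^+$ for odd $j$ and $S_j=P^-$ for even $j$. The map from link prices on $J$ to route prices on $V$ is a linear bijection from $\mathbb R^J$ onto $\{p:z\cdot p=0\}$.

*Lemma 1:* Let $K\ge1$, and let $v_r^j>0$ be given for $1\le j\le K+2$ and $r\in S_j$. Put $v^{K+3}=v^{K+1}$ and $V_j=\sum_{r\in S_j}|z_r|v_r^j$. Suppose that, for $j=1,\dots,K$:

(C1) $V_j>V_{j+1}$, and $v_r^j\ge v_r^{j+2}$ for $r\in S_j$.

(C2) $V_{j+2}+|z_r|(v_r^j-v_r^{j+2})<V_{j+1}$ for $r\in S_j$.

(C3) If $z\cdot p=0$, with $p_r\in[v_r^{j+2},v_r^j]$ on $S_j$ and $p_r\in[v_r^{j+3},v_r^{j+1}]$ on $S_{j+1}$, then the corresponding link prices on $J$ are strictly positive.

Then there are arbitrarily large systems, with $\mathrm{OPT}$ proportional to $N$, that have runs with $W/\mathrm{OPT}$ below any given number greater than $V_{K+1}/V_1$.

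*Proof:* We construct a run in $K$ phases. In phase $j$, a generation of users with values near $v^j$ is replaced by a generation with values near $v^{j+1}$.

*The users.* By compactness, (C3) survives small changes of the $v_r^j$. After an arbitrarily small change, we may assume that $v_r^j>v_r^{j+2}$ for $j\le K$, and that $\sum_rz_rv_r^{j(r)}\ne0$ for every choice of one generation $j(r)$ on each route.

The users of generation $j$ on route $r$ receive arbitrary distinct values within $\epsilon_0$ of $v_r^j$. Here $\epsilon_0$ is small enough to preserve (C3), the signs of these sums, and all the strict inequalities. A user with value $v$ and maximum rate $M$ has

$$U(x)=vM\big(2(x/M)^2-(x/M)^3\big).$$

This function is sigmoidal, and its envelope is $vx$. Dividing all values by a constant ensures (U2).

Let $B$ be a large integer. Give $l\in J$ the capacity $B\sigma_l$, and give every other link more capacity than the total demand. Choose distinct numbers $o_r\in(0,1/2)$, $r\in V$. In order of decreasing value, route $r$ has one *head* user with maximum rate $o_r|z_r|$, followed by its generations, whose users have maximum rate $|z_r|$. Generation 1 has $B-3$ users per route. The sizes of the other generations are fixed below.

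*One round.* Call $y_r/|z_r|$ the *level* of route $r$. In phase $j$, consider the allocations with level $d$ on $S_j$ and level $B-d$ on $S_{j+1}$. They fill all links of $J$. Head users will not leave during the $K$ phases. Hence, the boundaries between users occur at $d\in o_r+\mathbb Z$ for $r\in S_j$, and at $d\in-o_r+\mathbb Z$ for $r\in S_{j+1}$. These sets are pairwise disjoint.

Let $\Phi(d)$ be the derivative in $d$ of the total envelope utility. It is a non-increasing step function. Suppose that it jumps from positive to negative at $d$, a boundary on route $r_0$, and that the users at the current levels belong to generations $j,\dots,j+3$.

On each route $r\ne r_0$, exactly one user is partly served. Let $p_r$ be its value, and define $p_{r_0}$ by $z\cdot p=0$. Then $p_{r_0}$ lies strictly between the values of the two users that meet at the boundary. By (C3), $p$ comes from positive prices on $J$. By complementary slackness, these prices and this allocation are optimal.

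Any optimal prices must vanish outside $J$ and give the same $p_r$ for $r\neq r_0$, so they are unique. Thus, *the marginal users are exactly the partly served users.*

*Phase $j$.* For $r\in S_j$, let $b_r$ be the level at which the remaining users of generations up to $j$ end. We maintain numbers $d_0=2$ and $d_j\in(2j+1,2j+2)$ such that, when phase $j$ starts:

- $b_r\in(B-d_{j-1}-1,\ B-d_{j-1})$ for $r\in S_j$;
- on $S_{j+1}$, the users preceding generation $j+1$ end at level at most $d_{j-1}$.

Both conditions hold for $j=1$. On $S_j$, the users preceding generation $j$ end below level $2j$. For $j>1$, this follows from the second condition for the previous phase.

For the moment, treat generations $j+1$ and $j+2$ as unlimited. During the phase, the $b_r$ will exceed $2j+1$ and differ from one another by less than one. By (C1), $\Phi>0$ just below $\min b_r$. By (C2), $\Phi<0$ just below $\max b_r$. Its sign is constant between consecutive $b_r$. Hence, it changes sign at some $d=b_{r_0}<\max b_r$.

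The marginal user on $r\in S_j\setminus\{r_0\}$ is the last of generation $j$ if $b_r>d$, and the first of generation $j+2$ if $b_r<d$. On $S_{j+1}$, the marginal users belong to generation $j+1$. We treat the two rules of departure separately.

*(a) All marginal users leave.* Each $b_r>d$ drops by one, so all $b_r$ then lie in $(d-1,d]$. The next value of $d$ therefore lies in $(d-1,d)$.

End the phase with the first round in which $d<2j+2$, and call this value $d_j$. On each route of $S_{j+1}$, declare the user that is marginal in this round to be the last of generation $j+1$. After it leaves, that generation ends at a level in $(B-d_j-1,B-d_j)$. The starting conditions for phase $j+1$ then hold.

*(b) One user leaves per round.* Let the marginal user on the route with the largest $b_r$ leave, until $b_r=2j+1+o_r$ for all $r\in S_j$. Put $d_j=2j+3/2$. On $r\in S_{j+1}$, declare the last user of generation $j+1$ to be the one that is partly served for $d\in(2j+1-o_r,\ 2j+2-o_r)$.

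If $j<K$, let these last users leave in increasing order of $2j+2-o_r$. The first of them is already marginal. After some have left, $\Phi$ is still positive just below $\min b_r$. Just above the largest endpoint $2j+2-o_r$ of those that have left, $\Phi$ has the sign of $V_{j+2}-V_{j+1}<0$. The sign change therefore lies inside the interval of each last user that remains, so the next one is marginal. Again, the starting conditions for phase $j+1$ hold.

*Conclusion.* In both cases, the users after the declared last user have never been served or marginal. Replacing them by the less valuable generation $j+3$, or deleting them when $j=K$, changes no earlier round. Each phase has $O(B)$ rounds, so $O(B)$ users per generation suffice, and $N=\Theta(B)$ for fixed $K$.

Serving generation 1 shows that $\mathrm{OPT}\ge(V_1-n\epsilon_0)(B-3)$. At the end of phase $K$, we have $d=O(K)$, so $W\le W_t\le(V_{K+1}+n\epsilon_0)B+O(K)$. Taking $\epsilon_0$ small and $B$ large proves the lemma. ■

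Proposition 1 is trivial if $k(A)=1$. Otherwise, take a star of size $k=k(A)$ with common route $c$. Let $z=\sum_i\chi_{r_i}-\chi_c$ and $J=\{l_1,\dots,l_k\}$. Choose $K=1$ and

$$v^1_{r_i}=1,\qquad v_c^2=1+k\epsilon,\qquad v^3_{r_i}=\epsilon .$$

For small $\epsilon$, (C1) holds. Condition (C2) reads $k\epsilon+1-\epsilon<1+k\epsilon$, and (C3) holds since $\lambda_{l_i}=p_{r_i}\ge\epsilon$. Hence $e(A)\le(1+k\epsilon)/k$, and we let $\epsilon\to0$. ■

### B. Proof of Proposition 2

We first find an exchange, and prices for it, in which no route carries too much of the value of its side.

*Lemma 2:* If $A$ has a two-sided exchange, then there are a two-sided exchange $z$ and prices $\lambda^*\ge0$ on its basis links with the following properties. The shares $\pi_r=|z_r|(A^{\top}\lambda^*)_r$ sum to one on each side, and

$$\max_{r\in P^+}\pi_r+\max_{r\in P^-}\pi_r\le1 .$$

*Proof:* Choose a two-sided exchange $z$ whose support $V$ is as small as possible. We consider only routes in $V$ and links in $J$. For any prices, the two sides have the same total $\sum_l\lambda_l\sigma_l$.

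*Case 1: No route uses all links of $J$.* Suppose that no suitable prices exist. By the minimax theorem, there are weights $\mu_r\ge0$, summing to one on each side, such that

$$\sum_{r\in P^+}\mu_r\frac{A_{lr}|z_r|}{\sigma_l}+\sum_{r\in P^-}\mu_r\frac{A_{lr}|z_r|}{\sigma_l}>1\qquad\text{for all }l\in J .$$

Both sums are weighted averages of $\mu$. So each link is used by some $r\in P^+$ and $r'\in P^-$ with $\mu_r+\mu_{r'}>1$. Let $a$ have the largest weight, say $a\in P^+$. If $r\ne a$, then $\mu_r+\mu_{r'}\le\mu_r+\mu_a\le1$. Hence $a$ uses every link, a contradiction.

*Case 2: Some route $a$ uses all links of $J$.* We may assume that $a\in P^+$. The square matrix $A'=A_{J,V\setminus a}$ is nonsingular. Let $w^l$ be column $l$ of its inverse, extended by $w_a^l=0$. The kernel of $A_{J\setminus l,V}$ is spanned by $z$ and $w^l$. We proceed in four steps.

*Step 1: If $u=z+tw^l$ has a zero coordinate, then $a$ is its only positive coordinate.* The kernel vectors that vanish at that coordinate form a line. So $u$ is an exchange with support smaller than $V$, and it is not two-sided. If it had two positive entries, it would have a single negative entry, at a route $c$. Every link of $J\setminus l$ is used by $a$, and hence also by $c$. Then $u$ would be a multiple of $\chi_a-\chi_c$, a contradiction.

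*Step 2: The structure of $w^l$.* Fix $b\in P^+\setminus a$. Since $w^l\neq0$, some $t$ gives a zero coordinate, and Step 1 implies $w_b^l\ne0$. Rescale $w^l$ so that $w_b^l=-z_b$. By Step 1, every $t$ that gives a zero coordinate satisfies $t\ge1$.

A further coordinate $b'\in P^+\setminus\{a,b\}$ would be non-positive at $t=1$, so it would vanish exactly there. This would hold for every $l$, making rows $b$ and $b'$ of $A'^{-1}$ proportional. Thus $P^+=\{a,b\}$.

Let $P_l=\{r\in P^-:w_r^l\ne0\}$. Each coordinate in $P_l$ vanishes at a positive $t$ and is positive afterwards. By Step 1, they all vanish at the same $t$. So $w^l$ is a positive multiple of $|z|$ on $P_l$. Therefore, for some $\kappa_l>0$,

$$\sum_{r\in P_l}A_{mr}|z_r|=\kappa_lA_{mb}\qquad\text{for all }m\in J\setminus l. \tag{2}$$

Let $J_b$ be the set of links used by $b$. It is not all of $J$, since $\chi_a-\chi_b$ is not in the kernel. Let $m\in J\setminus J_b$. By (2), a route of $P^-$ through $m$ lies in no $P_l$ with $l\ne m$, so its row in $A'^{-1}$ is supported on column $m$. Hence there is exactly one such route, $c_m$.

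It satisfies $|z_{c_m}|=z_a$, and it lies in $P_m$ and in no other $P_l$. In particular, it uses no other link outside $J_b$. It does use a link of $J_b$, for otherwise $w^m$ would be a multiple of $\chi_{c_m}$, contradicting $w^m_b\neq0$.

*Step 3: $z_a\le z_b$.* Fix $m\notin J_b$, put $c=c_m$, and let $l_0\in J_b$ be used by $c$.

Suppose that there is another link $m'\notin J_b$. Applying (2) with $l=m'$ at a link of $J_b$ used by $c_{m'}$ gives $\kappa_{m'}\ge z_a$. Since $c\notin P_{m'}$,

$$z_a+z_b=\sigma_{l_0}\ge|z_c|+\kappa_{m'}\ge2z_a .$$

Suppose instead that $J_b=J\setminus m$. Then $A''=A_{J_b,P^-}$ is square. It is also nonsingular. Indeed, if $A''u=0$, then $u+u_c(\chi_b-\chi_a)$ is a multiple of $z$ whose entries at $a$ and $b$ sum to zero, so $u=0$.

Let $l\in J_b\setminus l_0$. By (2), the restrictions of $|z|$ to $P_l$ and to $P^-\setminus P_l$ each put a constant load on the links of $J_b\setminus l$. The first load is $\kappa_l>0$. The second is positive because $c\notin P_l$. A difference of positive multiples of these two restrictions therefore spans the kernel of $A''$ with row $l$ removed.

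This exchange has support $P^-$, so it is not two-sided. One of the two parts is thus a single route $r_l$, which uses every link of $J_b\setminus l$. It does not use $l$, since $A''$ is nonsingular and already maps the restriction of $|z|$ to $P^-$ to a constant vector.

The routes $r_l$ are distinct, so $P^-$ contains exactly one further route $r^*$. Comparing the loads on $l$ and $l_0$ gives $|z_{r_l}|=|z_{r^*}|(A_{lr^*}-A_{l_0r^*})$. So $r^*$ avoids $l_0$, and all routes of $P^-$ through $l_0$ have the same $|z_r|$. One of them is $c$. Hence $z_a+z_b$ is an integer multiple of $z_a$, and $z_b\ge z_a$.

*Step 4: The prices.* Put price $1$ on $l_0$ and price $(z_b-z_a)/z_a$ on $m$. The shares of $a$, $b$, and $c$ are each $z_b$, and the other shares in $P^-$ sum to $z_b$. After division by $2z_b$, each side sums to one and no share exceeds $1/2$. ■

We now prove Proposition 2. Take $z$ and $\lambda^*$ from Lemma 2, rescaled so that $\max|z_r|=1$ and the shares are unchanged. Let $\alpha$ and $\beta$ be the largest shares on $P^+$ and $P^-$. Then $\alpha,\beta>0$ and $\alpha+\beta\le1$. For $1\le j\le K+1$, put

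$$\gamma_j=\frac{1+j/K}{K}\times\begin{cases}1-\alpha,&j\text{ odd},\\ \alpha,&j\text{ even}.\end{cases}$$

Let $\tau_j=\sum_{i=j}^{K+1}\gamma_i$, with $\tau_{K+2}=0$, and define

$$v_r^j=\tau_j(A^{\top}\lambda^*)_r+\epsilon\,|r\cap J| .$$

Then $V_j=\tau_j+\epsilon\sigma$, where $\sigma=\sum_{l\in J}\sigma_l$, and (C1) holds.

Condition (C2) is equivalent to $\pi_r\gamma_j<(1-\pi_r)\gamma_{j+1}$ for $r\in S_j$. The factor $1+j/K$ is strictly increasing in $j$. So for odd $j$, the condition follows from $\pi_r\le\alpha$. For even $j$, it follows from $\pi_r\le\beta$ and $\alpha\beta\le(1-\alpha)(1-\beta)$.

The link prices in (C3) are $\tau_j\lambda_l^*+\epsilon+O(1/K)$, which are positive for large $K$. Finally, $\tau_1\ge1/2$ and $\tau_{K+1}\le3/K$, so

$$V_{K+1}/V_1\le 6/K+2\epsilon\sigma .$$

Choose $\epsilon$ small, then $K$ large, and apply Lemma 1. ■

### C. Proof of Proposition 3

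In this subsection, constants in $O(\cdot)$ depend only on $A$. We use the following consequence of (F2). Suppose that no link with $(Aw)_l>0$ is full in round $s$, and no link with $(Aw)_l<0$ is full in round $\tau$. Then

$$w\cdot p^s\le0\le w\cdot p^\tau. \tag{3}$$

*Lemma 3:* $\|y^{t+1}-y^t\|_\infty=O(1)$.

*Proof:* Decompose $y^{t+1}-y^t$ by (E2). Each term $w$ satisfies (3) for rounds $t$ and $t+1$. Suppose that all nonzero entries of $w$ exceed 2 in absolute value. If $w_r>0$, then $p_r^{t+1}<p_r^t$ by (F4). If $w_r<0$, then

$$p_r^{t+1}\ge f_r^{t+1}(y_r^{t+1})\ge f_r^t(y_r^{t+1}+1)>p_r^t .$$

So $w\cdot(p^{t+1}-p^t)<0$, contradicting (3). By (E1), every term is therefore $O(1)$. ■

*Lemma 4:* Let $s<t$, $\Delta=y^t-y^s$, $\phi(\tau)=(\tau-s)/(t-s)$, and

$$\eta=1+\max_{s\le\tau\le t}\|y^\tau-y^s-\phi(\tau)\Delta\|_\infty .$$

Then $G_t-G_s\ge-O(\eta)$.

*Proof:* For $0<x<1$, put

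$$v_r(x)=\begin{cases}f_r^t(y_r^s+x\Delta_r),&\Delta_r>0,\\ f_r^s(y_r^s+x\Delta_r),&\Delta_r<0.\end{cases}$$

By (F2) and (F3), $f_r^s$ and $f_r^t$ agree below $\min(y_r^s,y_r^t)-\eta$. Decomposing $\Delta$ by (E2), we obtain

$$G_t-G_s=\sum_w\int_0^1\sum_rw_r\,g_r(v_r(x))\,dx+O(\eta). \tag{4}$$

Fix a term $w$, and let $\rho$ be the smallest absolute value of a nonzero entry of $(w,Aw)$. If $\rho\le4n\eta$, the contribution of $w$ is $O(\eta)$ by (E1). So assume that $\rho>4n\eta$.

Call a round $\tau\le t$ *late* if $\phi(\tau)\ge1-\eta/\rho$. In a late round, a link with $(Aw)_l<0$ has load at most $C_l-3\rho/4+n\eta<C_l$. A link with $(Aw)_l>0$ is not full in round $s$. Thus, (3) holds for every late $\tau$.

If $w_q>0$ and $\tau$ is late, then $y_q^{\tau'}-1\ge y_q^s+(1-2\eta/\rho)\Delta_q$ for all $\tau'\in[\tau,t]$. By (F2)–(F4),

$$p_q^\tau<p_q^s,\qquad\text{and}\qquad v_q(x)\ge p_q^\tau\ \text{ for }x<1-2\eta/\rho. \tag{5}$$

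If $w_r<0$, let $\tau_r$ be the first round in $[s,t]$ with $f_r^{\tau_r}(y_r^t)\le p_r^{\tau_r}$. It exists because round $t$ satisfies this inequality. By (F2), $y_r^t\ge y_r^{\tau_r}-1$. This gives $(1-\phi(\tau_r))|\Delta_r|\le\eta$, so $\tau_r$ is late. By (F3), the value at position $y_r^t$ has not changed before round $\tau_r$. Hence,

$$p_r^{\tau_r}\ge f_r^s(y_r^t)>p_r^s. \tag{6}$$

Suppose that $w$ has at most one negative entry. Take $\tau=\tau_r$ if that entry is at $r$, and $\tau=t$ if there is none. Then (5) and (6) give $w\cdot(p^\tau-p^s)<0$, contradicting (3). So $w$ has at least two negative entries. Since $A$ is one-sided, $w$ is a merge. Let $q$ be its positive coordinate.

Let $w_r<0$. A link of $r$ with a positive price in round $\tau_r$ is full. It therefore has $(Aw)_l\ge0$, and so it lies on $q$. Consequently, for $x<1-2\eta/\rho$,

$$v_r(x)\le f_r^s(y_r^t)\le p_r^{\tau_r}\le p_q^{\tau_r}\le v_q(x).$$

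Moreover, $v_q(x)\le f_q^s(y_q^s)\le p_q^s$, and $v_r(x)\ge p_r^s$ for $w_r<0$. Thus $\sum_rw_rv_r(x)\le w\cdot p^s\le0$.

So (1) holds, and the integrand in (4) is non-negative for $x<1-2\eta/\rho$. On the remaining interval, of length $2\eta/\rho$, the integrand is $O(\rho)$. ■

It remains to cut the run into nearly linear pieces. For a Lipschitz function $h:[0,1]\to\mathbb R^n$, divide $[0,1]$ into $K$ equal intervals. Let $D_K(h)$ be the sum, over these intervals, of the largest distance between $h$ and its chord. It is at most the $L^1$ distance between $h'$ and its averages over the intervals, so $D_K(h)\to0$ as $K\to\infty$.

Each $D_K$ is continuous in the uniform norm, and the functions with $h(0)=0$ and a given Lipschitz bound form a compact set. Hence, for every $\epsilon>0$, there is a $K_\epsilon$ such that each such $h$ has $D_K(h)<\epsilon$ for some $K\le K_\epsilon$.

By Lemma 3, this applies to the linear interpolation of $(y^\tau-y^s)/(t-s)$ as a function of $\phi(\tau)$. Round the cut points to integer rounds. Since $t-s\le N$, we obtain pieces whose values of $\eta$ sum to at most $\epsilon N+O(K_\epsilon)$. Lemma 4 now gives $G_t-G_s\ge-O(\epsilon N+K_\epsilon)$. As $\epsilon$ is arbitrary, the proposition follows. ■

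### D. Proof of Proposition 4

Number the links so that $C_1\ge\dots\ge C_L$. Put $\mu_l=\max_t\lambda_l^t$ and $\Lambda_l=\mu_lC_l$. By (F1) and (F2), $\mu_l\le1$.

At the prices $\mu$, a user that has left has maximum net utility zero. The maximum net utility of any other user is at most what it is at $\lambda^T$. By weak duality,

$$\mathrm{OPT}\le Q_0(\mu)\le W+\sum_l\Lambda_l. \tag{7}$$

Let $\gamma=(4n)^{-L}$, and fix an integer $I>4(L+1)/\gamma$. We will show that, for each $j$,

$$\Lambda_j\le L^I\max\Big\{\sum_{l<j}\Lambda_l,\ \frac{8nW}{\gamma}\Big\}+o(N). \tag{8}$$

Induction on $j$ and (7) then give $\mathrm{OPT}\le O(W)+o(N)$, as required.

Let $Z_t(\theta)$ be the total rate of the traffic served in round $t$ that has value at least $\theta$. By Lemma 3 and (F1), it changes by $O(1)$ per round. If $\lambda_l^t\ge\theta>0$, then $Z_t(\theta)\ge C_l$. Also, $Z_T(\theta)\le W/\theta$.

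We may assume that $\delta_N\ge N^{-1/2}$. If $C_j\le\sqrt{\delta_N}\,N$, then (8) is trivial. Otherwise, for large $N$, both $\delta_NN$ and the change of $Z_t$ in one round are below $\gamma C_j/8$. Put $\theta_i=\mu_j/L^i$, and suppose for contradiction that

$$\theta_IC_j>\max\Big\{\sum_{l<j}\Lambda_l,\ \frac{8nW}{\gamma}\Big\}. \tag{9}$$

*A potential.* Define

$$Y_t=\sum_r\int_0^{y_r^t}\min\{f_r^t(\xi)/\theta_I,\,1\}\,d\xi .$$

For $\theta\ge\theta_I$, let $\psi(v)=\min\{v/\theta_I,1\}$ if $v<\theta$, and $\psi(v)=0$ otherwise. The family $g_r=-\psi$ is monotone. The required inequality is clear if $v_q\ge\theta$. If $v_q<\theta$, it follows from (1), because $\psi(v_r)\ge v_r\psi(v_q)/v_q$. Proposition 3 therefore gives

$$Y_s-Y_t\ge Z_s(\theta)-Z_t(\theta)-\delta_NN\qquad(s\le t). \tag{10}$$

Taking $\theta>1$ shows in particular that $Y_s-Y_t\ge-\delta_NN$.

*The potential falls repeatedly.* We construct rounds $s_0\le\dots\le s_I$ and links $l_0=j,l_1,\dots,l_I$ with $\lambda_{l_i}^{s_i}\ge\theta_i$, starting from a round in which link $j$ has price $\mu_j$. Their capacities $m_i$ will satisfy $m_{i+1}\ge m_i/(4n)$. The sequence $m_i$ can reach a new minimum at most $L-1$ times, so $m_i\ge\gamma C_j$ at every stage.

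Given $s_i$ and $l_i$, we have $Z_{s_i}(\theta_i)\ge m_i$, whereas (9) gives $Z_T(\theta_i)<m_i/(8n)$. Let $t$ be the first round after $s_i$ with $Z_t(\theta_i)\le m_i/2$. Then $Z_t(\theta_i)\ge m_i/4$, so some route $r$ carries at least $m_i/(4n)$ of this traffic. Every link of $r$ has at least that capacity.

If $p_r$ stayed below $\theta_i$ in rounds $t,\dots,T$, then by (F2) and (F3) this traffic would still be served in round $T$. This is impossible. Hence $p_r\ge\theta_i$ in some round $s_{i+1}\ge t$, and some link $l_{i+1}$ of $r$ then has price at least $\theta_{i+1}$.

By (10), applied on $[s_i,t]$ and on $[t,s_{i+1}]$,

$$Y_{s_i}-Y_{s_{i+1}}\ge m_i/2-2\delta_NN\ge\gamma C_j/4 .$$

Summing over $i$ gives $Y_{s_0}-Y_{s_I}>(L+1)C_j$.

*The potential cannot fall that far.* The routes that use a link $l\ge j$ carry a total rate of at most $LC_j$, so they contribute at most $LC_j$ to $Y_{s_0}$.

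On any other route $r$, the traffic with value above $(A^{\top}\mu)_r$ is served in every round, and it cancels in $Y_{s_0}-Y_{s_I}$. The rest of the traffic on these routes contributes to $Y_{s_0}$ at most

$$\frac1{\theta_I}\sum_ry_r^{s_0}(A^{\top}\mu)_r\le\frac1{\theta_I}\sum_{l<j}\Lambda_l<C_j ,$$

where the first sum is over these routes. Hence $Y_{s_0}-Y_{s_I}\le(L+1)C_j$. This contradiction proves (8). ■

### E. Proof of Proposition 5

Let $k=k(A)$, and choose an inclusion-minimal set $\mathcal L$ of stable links that meets every route. By minimality, each $l\in\mathcal L$ is used by a route that uses no other link of $\mathcal L$. The links of $\mathcal L$ on any route $r$ therefore form a star, and $1\le|r\cap\mathcal L|\le k$.

Put $g_r(v)=v\,|r\cap\mathcal L|/k$. If $w$ is a merge and (1) holds, then

$$\sum_rw_rg_r(v_r)=\frac1k\sum_{l\in\mathcal L}\sum_rA_{lr}w_rv_r\ge\frac{v_q}{k}\sum_{l\in\mathcal L}(Aw)_l\ge0 .$$

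So this family is monotone. Since $W_t/k\le G_t\le W_t$, Proposition 3 gives

$$W\ge G_T\ge G_0-o(N)\ge\mathrm{OPT}/k-o(N).$$

Proposition 1 gives the matching upper bound. ■

### F. Proofs of Corollaries 2 and 3

*Corollary 2.* Two links whose sets of routes are neither nested nor disjoint form a star of size two. In that case, $e(A)\le1/2$ by Proposition 1.

If there are no such links, then $k(A)=1$. Let $w$ be an exchange with at least two nonzero entries. Choose a basis link whose set of routes within $\operatorname{supp}w$ is minimal. It is used by routes $a$ and $b$ with entries of opposite signs. By minimality, any basis link used by one of them is used by both. So $w$ is a multiple of $\chi_a-\chi_b$. Thus the network is one-sided and has no merges, every link is stable, and Proposition 5 gives $e(A)=1$. ■

*Corollary 3.* Suppose that any two routes are nested or disjoint. Let $w$ be an exchange with at least two nonzero entries and basis links $J$. The traces $r\cap J$, $r\in\operatorname{supp}w$, are nonempty, and any two are nested or disjoint. If two of them coincide, $w$ is a multiple of a difference of two unit vectors.

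Otherwise, let $q$ have a maximal trace. Each link of $q\cap J$ is used by another route of the support. Hence, the maximal traces properly contained in $q\cap J$ partition it. If $r_1,\dots,r_m$ are the corresponding routes, then $w$ is a multiple of $\chi_q-\sum_i\chi_{r_i}$.

So the network is one-sided. Since the routes themselves are nested or disjoint, the $r_i$ are disjoint subsets of $q$. No merge therefore lowers the load of any link, and Proposition 5 gives $e(A)=1/k(A)$. Under the local traffic condition, a longest route and the one-link routes on it form a star, so $k(A)=H$.

Finally, suppose that the local traffic condition holds and that routes $r$ and $r'$ are neither nested nor disjoint. Choose $l\in r\setminus r'$, $m\in r\cap r'$, and $l'\in r'\setminus r$. Then $\chi_r+\chi_{\{l'\}}-\chi_{r'}-\chi_{\{l\}}$ is a two-sided exchange with basis links $l,m,l'$. By Proposition 2, $e(A)=0$. ■
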